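\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}[section]

\title{Exact Merging Windows and Minimum Headway for Transient-Safe Platooning under a Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After a cut-in, a platoon must stay safe if the merging vehicle brakes, and must return to Constant Time Headway (CTH) spacing once that vehicle settles. Under a common speed limit, these tasks conflict. This letter determines exactly when both can be guaranteed for identical double integrators with acceleration in $[-\bar a,\bar a]$ and velocity in $[0,\bar v]$, behind an uncoordinated leader that may settle at any velocity in this closed range. The feasible initial gaps form an interval, which we give in closed form. For a merge at speed $v_m$ ahead of a platoon cruising at $v_r\ge v_m$, the interval is nonempty if and only if the headway reaches an explicit threshold. This threshold lies between $1/9$ and $1/8$ of $(v_r-v_m)(v_r+2v_m)^2/(\bar a\bar v^2)$, and it binds every causal controller, even a centralized one without delay. From every feasible gap, an explicit law respects all constraints and restores exact CTH spacing in bounded time, whatever the leader does. Finally, when $v_r=\bar v$, merging $M$ vehicles as a convoy with only its head uncoordinated divides the threshold by exactly $M$.
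\end{abstract}

\section{Introduction}\label{sec:intro}

The time headway of a platoon sets the capacity of the line, so it is natural to ask how small it can be. The classical answer comes from string stability. For the Constant Time Headway (CTH) policy, implemented by Cooperative Adaptive Cruise Control (CACC), the minimum headway is governed by actuator lag and communication delay, and it vanishes for ideal vehicles~\cite{PWN,DKP}. This answer describes motion near a synchronized state. It does not cover a cut-in, where two vehicles start at very different speeds.

Safety in such transients is usually studied through worst-case braking, which leads to a safe distance that is quadratic in the velocities~\cite{SBS,LGS}. Controllers that move along the boundary of the resulting safe set appear in~\cite{LAH,TC}. Recent nonlinear designs also enforce velocity bounds. The law in~\cite{TSB} does so from gaps that exceed the vehicle length plus the headway distance. The law in~\cite{TBB} handles input limits as well, under a sufficient headway condition and with a follower speed limit strictly above that of the leader. Recovery of a safe headway by a deadline, behind a leader at constant speed, is treated in~\cite{GAP}. Exact admission conditions for a cooperative chain initially at rest are given in~\cite{SGGKZ}. In traffic theory, a slow merging vehicle is known to leave a void ahead of itself~\cite{LD}, and Lou~\cite{Lou} points out that very small headways may be unattainable when vehicles merge from different states.

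The closest work is that of Barkai, Kreiss, Varma and Mor\u{a}rescu~\cite{BKVM}, whose model we adopt. Motivated by rail-guided pods, they let an uncoordinated vehicle merge ahead of a CACC platoon, all vehicles having the same acceleration and velocity limits. They characterize the safe merges, show that safety passes down a CTH string, and design a law for the first follower that is safe and recovers CTH asymptotically. Their law keeps the velocity non-negative under an additional condition on the initial gap, and the upper velocity limit is not analyzed. This leaves open from which merges safety and recovery can be guaranteed together, within all the constraints of the model.

In this letter, we answer that question exactly. Safety bounds the initial gap from below. Recovery bounds it from above, because a leader that settles at the speed limit $\bar v$ cannot be caught. These two elementary tests are not sufficient, since the follower does not know which maneuver is coming, and we compute the additional margin that this costs. The result is a closed-form \emph{merging window} (Theorem~\ref{thm:window}). For a merge at speed $v_m$ ahead of a platoon at speed $v_r\ge v_m$, with acceleration limit $\bar a$, the window is nonempty exactly when the headway is at least an explicit value $h^\star$, where
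\begin{equation}\label{eq:cubic}
\frac{(v_r-v_m)(v_r+2v_m)^2}{9\bar a\bar v^2}\le h^\star\le\frac{(v_r-v_m)(v_r+2v_m)^2}{8\bar a\bar v^2}.
\end{equation}
Thus even ideal vehicles need a positive headway, which reaches $\bar v/(4\bar a)$ in the worst case. When $v_m+v_r\le\bar v$, this need is due entirely to causality: it disappears if the leader's input is known in advance.

The lower bound is matched by a control law that works on the whole window and restores exact CTH spacing in bounded time, even if the leader never settles. We also show that a higher speed limit turns the obstruction into a forced velocity overshoot. For platoons cruising at the limit, we find the smallest convoy that can merge at a given headway.

Section~\ref{sec:model} states the model and the problem. Section~\ref{sec:nec} derives the necessary conditions, and Section~\ref{sec:main} gives the matching controller and the main result. Convoys are treated in Section~\ref{sec:convoy}. Section~\ref{sec:ex} evaluates the bounds on examples, and Section~\ref{sec:conc} concludes.

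\paragraph*{Notation} We write $z_+=\max(z,0)$ for the positive part of a bracketed expression. Relations that involve accelerations hold almost everywhere. Limits are taken as $t\to\infty$.

\section{System Modeling and Problem Formulation}\label{sec:model}

This section recalls the setting of~\cite{BKVM} and specifies the controllers to which our bounds apply. The vehicles are
\begin{equation}
\Sigma_i:\quad \dot p_i=v_i,\quad \dot v_i=u_i,\qquad i=0,\dots,N.
\end{equation}
A motion of $\Sigma_i$ is \emph{admissible} if $u_i$ is measurable, $|u_i|\le\bar a$, and $v_i\in[0,\bar v]$ at all times. Fix a headway $h>0$, a standstill distance $r$, and a safety distance $d_s\in(0,r)$. For $i\ge1$, let
\[
\tilde p_i=p_{i-1}-p_i,\quad \tilde v_i=v_{i-1}-v_i,\quad e_i=\tilde p_i-r-hv_i .
\]
Consecutive vehicles are in \emph{standard CACC configuration} if $e_i=\tilde v_i=0$ on each link between them.

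\begin{assumption}[Initialization]\label{asm:init}
At $t=0$, the platoon $(\Sigma_1,\dots,\Sigma_N)$ is in standard CACC configuration at speed $v_r\in[0,\bar v]$. The leader $\Sigma_0$ enters at distance $\tilde p_{1,0}$ ahead of it, at speed $v_m\in[0,\bar v]$.
\end{assumption}

\begin{assumption}[Uncoordinated leader]\label{asm:leader}
The leader may perform any admissible motion.
\end{assumption}

For a given initial state, a \emph{law} assigns follower inputs $u_1,\dots,u_N$ to each admissible leader input. It is \emph{causal} if leader inputs that agree on $[0,t]$ produce follower inputs that agree on $[0,t]$. This class includes centralized, nonlinear and discontinuous controllers with memory and with instantaneous access to $u_0$.

\begin{definition}[Completing a merge]\label{def:complete}
A law \emph{completes the merge} if the following hold for every admissible leader motion:
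\begin{enumerate}
\item all follower motions are admissible;
\item (safety) $\tilde p_i(t)\ge d_s$ for all $i\ge1$ and $t\ge0$;
\item (recovery) if $v_0$ is eventually constant, then $e_i\to0$ and $\tilde v_i\to0$ for all $i\ge1$.
\end{enumerate}
It completes the merge \emph{weakly} if 3) is required only when the final value of $v_0$ is positive.
\end{definition}

We treat both versions together by setting $d=r$ for completion and $d=d_s$ for weak completion.

\begin{prob}\label{pb}
Determine:
\begin{enumerate}
\item all initial gaps from which some causal law completes the merge, together with such a law;
\item the smallest headway for which such a gap exists, when $v_m\le v_r$;
\item how this headway changes when several vehicles merge together ahead of a platoon with $v_r=\bar v$.
\end{enumerate}
\end{prob}

From now on, time is measured in units of $\bar v/\bar a$ and length in units of $\bar v^2/\bar a$, so that $\bar a=\bar v=1$. Formulas that display $\bar a$ or $\bar v$ are in physical units.

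\section{Worst-Case Acceleration and the Merging Window}\label{sec:nec}

This section proves the necessary conditions for item 1) of Problem~\ref{pb}. We first identify two margins that must stay non-negative, and then show that preserving one can consume the other.

\subsection{The Stopping and Catching-Up Margins}

Define
\[
g=\tilde p_1-d,\quad w=v_1-v_0,\quad \delta=r-d,\quad \gamma=h+\delta,
\]
so that $\dot g=-w$ and $e_1=g-\delta-hv_1$. The two margins are
\begin{equation}\label{eq:margins}
\begin{aligned}
\ell&=g-\tfrac12\big(v_1^2-v_0^2\big),\\
m&=\gamma-g-\tfrac12\big((1-v_1)^2-(1-v_0)^2\big).
\end{aligned}
\end{equation}
If both vehicles brake fully until standstill, the final value of $g$ is $\ell$. This is the quadratic margin used in~\cite{BKVM}. If both accelerate fully up to the speed limit, the final value of $-e_1$ is $m$. Direct computation gives
\begin{align}
\dot\ell&=v_0(1+u_0)-v_1(1+u_1),\label{eq:ldot}\\
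\dot m&=(1-v_0)(1-u_0)-(1-v_1)(1-u_1),\label{eq:mdot}\\
\ell+m&=\gamma-w(v_0+v_1-1)\nonumber\\
&=\gamma-w(1-w)+2w(1-v_1).\label{eq:sum}
\end{align}
We will repeatedly use the \emph{reflection}
\begin{equation}\label{eq:refl}
g^*=\gamma-g,\quad v_i^*=1-v_i,\quad u_i^*=-u_i\quad(i=0,1).
\end{equation}
It preserves the dynamics and admissibility, exchanges $\ell$ and $m$, and changes the sign of $w$. Moreover, $-e_1=g^*-hv_1^*$.

\begin{lemma}\label{lem:margins}
If a causal law completes the merge, in either sense, then $\ell(t)\ge0$ and $m(t)\ge0$ for all $t\ge0$ and every admissible leader motion. For $d=d_s$, the inequality $\ell\ge0$ does not require recovery.
\end{lemma}
\begin{proof}
Fix $t$, and let the leader brake fully from time $t$ and then remain at rest. By causality, the state at time $t$ is unchanged. After $t$ we have $v_0(1+u_0)=0$, so $\ell$ is nonincreasing by~\eqref{eq:ldot}. Once the leader has stopped, $g$ is nonincreasing and, by safety, bounded below. Hence $\liminf v_1=0$ and $\ell(t)\ge\lim\ell=\lim g$. This limit is non-negative by safety if $d=d_s$, and zero by recovery if $d=r$.

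Now let the leader accelerate fully from time $t$ and then remain at speed $1$. By~\eqref{eq:mdot}, $m$ is nonincreasing after $t$. Recovery gives $v_1\to1$ and $g\to\gamma$, so $m(t)\ge\lim m=0$.
\end{proof}

\subsection{The Cost of an Unknown Leader}

Suppose that a slow leader accelerates. The follower may still have to brake in order to keep $\ell\ge0$, and by~\eqref{eq:mdot} this reduces $m$. The following function measures the unavoidable loss.

Let $\varphi(z)=\sqrt z\,(3-2z)$, which increases on $[0,\frac12]$ and decreases afterwards. Set
\[
\underline w=\tfrac12\Big(1-\sqrt{(1-4\gamma)_+}\Big)\in(0,\tfrac12],\qquad \kappa=\varphi(\underline w),
\]
and let $\overline w\ge\frac12$ solve $\varphi(\overline w)=\kappa$. Define $\mu(w)=0$ for $w\le0$, and
\begin{equation}\label{eq:mu}
\mu(w)=\int_0^w\frac{(\varphi(z)-\kappa)_+}{3\sqrt z}\,\mathrm dz\qquad\text{for }w>0.
\end{equation}
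Then $\mu$ is continuously differentiable and nondecreasing, with $\mu'>0$ exactly on $(\underline w,\overline w)$. If $\gamma\ge\frac14$, then $\mu\equiv0$. If $\gamma<\frac14$, then $\gamma=\underline w(1-\underline w)$ and
\begin{equation}\label{eq:muclosed}
\mu(w)=\gamma+w-\tfrac13w^2-\tfrac23\kappa\sqrt w\qquad\text{on }[\underline w,\overline w],
\end{equation}
because both sides vanish at $\underline w$ and have the same derivative. The \emph{merging window} is
\begin{equation}\label{eq:W}
\mathcal W=\big\{(\tilde p_1,v_0,v_1)\ \big|\ \ell\ge\mu(-w),\ m\ge\mu(w)\big\}.
\end{equation}
For fixed velocities it is a compact, possibly empty, interval of gaps. To study it, let
\[
B=m-\mu(w),\qquad \theta=1-v_1-\mu'(w).
\]
The next two lemmas hold for any value of $\gamma>0$.

\begin{lemma}\label{lem:B}
Along admissible motions,
\begin{equation}\label{eq:Bdot}
\dot B=(1-u_0)(w+\theta)-(1-u_1)\theta.
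\end{equation}
Moreover:
\begin{itemize}
\item[(i)] if $\mu'(w)=0$, then $\theta\ge0$ and $w+\theta\ge0$;
\item[(ii)] if $w>0$, then $2w\theta\le\ell+B$, with equality when $\mu'(w)>0$;
\item[(iii)] if $\ell\ge0$ and $B<0$, then $\min(\theta,w+\theta)\ge B/(2\underline w)$.
\end{itemize}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:Bdot} follows from~\eqref{eq:mdot} and $\dot w=(1-u_0)-(1-u_1)$. In case (i), $\theta=1-v_1$ and $w+\theta=1-v_0$.

For (ii), identity~\eqref{eq:sum} gives $\ell+B-2w\theta=\rho(w)$, where
\[
\rho(w)=\gamma-w(1-w)-\mu(w)+2w\mu'(w).
\]
If $\gamma\ge\frac14$ or $w\le\underline w$, then $\rho(w)=\gamma-w(1-w)\ge0$. If $\gamma<\frac14$, substituting~\eqref{eq:muclosed} gives $\rho=0$ on $[\underline w,\overline w]$. Beyond $\overline w$ the function $\mu$ is constant, so $\rho(w)=\overline w(1-\overline w)-w(1-w)\ge0$ there.

Claim (iii) follows from (i) if $\mu'(w)=0$. Otherwise $w>\underline w$, and (ii) gives $\theta=(\ell+B)/(2w)\ge B/(2\underline w)$.
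\end{proof}

\begin{lemma}\label{lem:throttle}
Let $u_0=1$ on $[0,\tau]$, where $\tau=1-v_0(0)$. If an admissible motion of $\Sigma_1$ satisfies $\ell\ge0$ on $[0,\tau]$ and $m(\tau)\ge0$, then $B(0)\ge0$.
\end{lemma}
\begin{proof}
Since $w(\tau)\le0$, we have $B(\tau)=m(\tau)\ge0$. Suppose that $B(0)<0$, and let $t'\le\tau$ be the first zero of $B$. On $[0,t')$, Lemma~\ref{lem:B} and $0\le1-u_1\le2$ give
\[
\dot B=-(1-u_1)\theta\le-B/\underline w .
\]
Thus $B(t)\exp(t/\underline w)$ is nonincreasing there. This forces $B(t')<0$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:nec}
If a causal law completes the merge, in either sense, then the initial state belongs to $\mathcal W$.
\end{proposition}
\begin{proof}
Against a fully accelerating leader, Lemmas~\ref{lem:margins} and~\ref{lem:throttle} give $m\ge\mu(w)$ at $t=0$. Against a fully braking leader, Lemma~\ref{lem:margins} allows us to apply Lemma~\ref{lem:throttle} to the reflected motion~\eqref{eq:refl}. This gives $\ell\ge\mu(-w)$ at $t=0$.
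\end{proof}

\begin{remark}
The proof uses only piecewise constant leader inputs. It also covers followers with actuator lag, delay or jerk limits, as long as their motions are admissible.
\end{remark}

\section{Control Design on the Entire Window}\label{sec:main}

We now show that the necessary condition is sufficient. As in~\cite{BKVM}, only the first follower departs from CTH. The others use
\begin{equation}\label{eq:cth}
u_i=\tilde v_i/h,
\end{equation}
which is the input produced by any CACC law that keeps $e_i\equiv0$.

\subsection{Proposed Controller}

The first follower passes through three stages. In the first two we specify its velocity, and $u_1$ is the derivative.

\emph{Stage 1 (approach).} If $e_1>0$ and $w>h$ at $t=0$, use
\begin{equation}\label{eq:stage1}
v_1(t)=\min\Big\{v_1(0)+t,\ 1,\ \sqrt{v_0(t)^2+2g(t)}\Big\}
\end{equation}
until the first time $t_1$ at which $e_1=0$ or $w=h$. If $e_1<0$ and $w<-h$ at $t=0$, use the reflection of this rule. In all other cases, set $t_1=0$.

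\emph{Stage 2 (alignment).} If $e_1\le0$ and $w\ge-h$ at $t_1$, use
\begin{equation}\label{eq:stage2}
v_1(t)=\max\big\{v_1(t_1)-(t-t_1),\ v_0(t)-h,\ 0\big\}
\end{equation}
until the first time $T\ge t_1$ at which $e_1=0$ and $w\le h$. Otherwise we have $e_1\ge0$ and $w\le h$ at $t_1$, and we use the reflection of this rule.

\emph{Stage 3 (cruise).} From time $T$ on, use~\eqref{eq:cth}.

The law is causal and involves no optimization. Like the law of~\cite{BKVM}, it needs $u_0$ when written as an acceleration command. The last entry of~\eqref{eq:stage1} is the familiar motion along the safety boundary~\cite{LAH,TC}. What we need to prove is that it also preserves the upper boundary of $\mathcal W$.

\subsection{Closed-Loop Properties}

The two lemmas below use only that $\gamma>0$ and that $e_1=g-\delta-hv_1$ for some $\delta\ge0$. They therefore also apply to the reflected rules, with $\delta=0$. Recall that the derivative of a minimum or maximum of finitely many Lipschitz functions equals, almost everywhere, that of an active entry.

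\begin{lemma}\label{lem:stage1}
Suppose that $\ell\ge0$, $B\ge0$, $e_1>0$ and $w>h$ at $t=0$. Then~\eqref{eq:stage1} defines a unique admissible motion on $[0,t_1]$, along which $\ell\ge0$ and $B\ge0$. Moreover, $t_1\le(\gamma+\frac12)/h$.
\end{lemma}
\begin{proof}
Substituting~\eqref{eq:stage1} into $\dot g=v_0-v_1$ gives a scalar differential equation that is locally Lipschitz in $g$ for $g>0$. It is consistent with $v_1(0)$ because $\ell(0)\ge0$. During the stage, $v_1>h$, so $g>hv_1>h^2$ and the solution exists and is unique. Also $\dot g<-h$, while $m(0)\ge0$ gives $g(0)\le\gamma+\frac12$. This proves the bound on $t_1$.

The last entry of~\eqref{eq:stage1} ensures $\ell\ge0$. At almost every time, one of the following holds:
\begin{itemize}
\item[(a)] $u_1=1$;
\item[(b)] $v_1=1$ and $u_1=0$;
\item[(c)] $\ell=0$ and $u_1=v_0(1+u_0)/v_1-1$.
\end{itemize}
Since $0\le v_0<v_1$, we have $|u_1|\le1$ in each case.

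Consider a time at which $B<0$. We claim that $(1-u_1)\theta\le0$. This is immediate in case (a). In case (b), $\theta=-\mu'(w)\le0$. In case (c), Lemma~\ref{lem:B}(ii) gives $2w\theta\le B<0$. Hence~\eqref{eq:Bdot} and Lemma~\ref{lem:B}(iii) give
\[
\dot B\ge(1-u_0)(w+\theta)\ge B/\underline w .
\]
So $B(t)\exp(-t/\underline w)$ is nondecreasing on any interval where $B<0$. As $B(0)\ge0$, no such interval exists.
\end{proof}

\begin{lemma}\label{lem:stage2}
Suppose that $\ell\ge0$, $e_1\le0$ and $w\ge-h$ at $t_1$. Then~\eqref{eq:stage2} is admissible, and these three inequalities persist until $T$. If $\delta=0$, then $T\le t_1+2$. For any $\delta\ge0$, the time $T$ is finite if $\int_0^\infty v_0\,\mathrm dt=\infty$.
\end{lemma}
\begin{proof}
Shift time so that $t_1=0$. The function~\eqref{eq:stage2} has the correct initial value, is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $w\ge-h$.

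Its first entry decreases at the maximal rate. It therefore exceeds the other two only on an initial interval, where $u_1=-1$ and $w$ is nonincreasing. After that interval, $v_1=(v_0-h)_+$ and $w\le0$. Thus $w>h$ holds only on an initial interval, on which $\dot e_1=h-w<0$. Afterwards the stage ends at the first zero of $e_1$. Hence $e_1\le0$ until $T$.

Let $\chi(z)=\min(z,h)$ and $J(z)=\int_0^z\chi$. By~\eqref{eq:ldot}, $\dot\ell$ equals $h(1+u_0)$ when the second entry is active, and $v_0(1+u_0)$ otherwise. So $\dot\ell\ge\chi(v_0)(1+u_0)\ge0$, which gives $\ell\ge0$ and
\begin{equation}\label{eq:lint}
\ell(t)-J(v_0(t))\ge-J(v_0(0))+\int_0^t\chi(v_0).
\end{equation}
Suppose that the stage lasts until some $t\ge2$. Then $v_1=(v_0-h)_+$ at time $t$, which implies $\ell=g+J(v_0)$ and $hv_1\le J(v_0)$. Since $|u_0|\le1$ and $v_0\le1$,
\[
\int_0^1\chi(v_0)\ge J(v_0(0)),\qquad \int_{t-1}^t\chi(v_0)\ge J(v_0(t)).
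\]
Combining these facts with~\eqref{eq:lint} yields
\[
e_1(t)\ge-\delta+\int_1^{t-1}\chi(v_0).
\]
As $w(t)\le0$, the stage has ended by the time the right-hand side is non-negative. For $\delta=0$, this is at $t=2$. In general it happens in finite time if $\int_0^\infty v_0=\infty$, because $\chi(v_0)\ge\min(1,h)\,v_0$.
\end{proof}

\subsection{Main Result}

We can now settle item 1) of Problem~\ref{pb}.

\begin{theorem}\label{thm:window}
Let Assumptions~\ref{asm:init} and~\ref{asm:leader} hold, and let $d=r$ (respectively, $d=d_s$). A causal law that completes the merge (respectively, completes it weakly) exists if and only if
\[
\tilde p_{1,0}\ge d_s\quad\text{and}\quad(\tilde p_{1,0},v_m,v_r)\in\mathcal W .
\]
In that case the three-stage law does so, and it keeps $\tilde p_1\ge\min(\tilde p_{1,0},d)$. For $d=r$ and every admissible leader motion, it also achieves $e_1(t)=\dots=e_N(t)=0$ for all
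\begin{equation}\label{eq:time}
t\ge\frac{3\bar v}{\bar a}+\frac{\bar v^2}{2\bar a^2h}.
\end{equation}
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:nec} and safety at $t=0$.

For sufficiency, Lemma~\ref{lem:stage1} or its reflection shows that Stage 1 is admissible and ends in finite time, with $\ell\ge0$ and $m\ge0$ throughout. Lemma~\ref{lem:stage2} or its reflection then applies to Stage 2. If that stage ends, it does so with $e_1=0$ and $|\tilde v_1|\le h$.

Under~\eqref{eq:cth} we have
\[
\dot e_i=0,\qquad h\dot v_i=v_{i-1}-v_i,\qquad h\dot u_i=u_{i-1}-u_i .
\]
Consider a vehicle that starts this law with $e_i=0$ and $|\tilde v_i|\le h$ behind an admissible predecessor. Its motion is admissible and satisfies $\tilde p_i=r+hv_i\ge r$. If $v_{i-1}$ converges, then $v_i$ has the same limit. This is the induction of~\cite{BKVM}. It applies to $\Sigma_1$ from time $T$ and to $\Sigma_2,\dots,\Sigma_N$ from time $0$.

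Next we check the first gap before $T$. In both versions of Stage 1 and in the unreflected Stage 2, we have $\ell\ge0$. Then $g<0$ implies $v_0>v_1$, that is, $\dot g>0$. Hence $g\ge\min(g(0),0)$. In the reflected Stage 2, $e_1\ge0$ and so $\tilde p_1\ge r$. Thus $\tilde p_1\ge\min(\tilde p_{1,0},d)\ge d_s$ at all times.

Finally, if $d=r$, then $\delta=0$ and $\gamma=h$. The two lemmas give $T\le3+1/(2h)$, which is~\eqref{eq:time}. If $d=d_s$, then $T$ is finite whenever the leader settles at a positive speed. Recovery follows in both cases.
\end{proof}

After time $T$, every link has the velocity transfer function $1/(1+hs)$. The switch to a string-stable CACC law, which~\cite{BKVM} proposes after asymptotic convergence, thus takes place in finite time.

Item 2) of Problem~\ref{pb} reduces to deciding when the window is nonempty. For $K\in[0,2]$, define
\[
\Lambda(K)=c(1-c),\qquad c=\cos\big(\tfrac13\arccos(1-K)\big).
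\]

\begin{corollary}[Minimum headway]\label{cor:headway}
Let $v_m\le v_r$. There is an initial gap from which a causal law completes the merge if and only if
\begin{equation}\label{eq:hstar}
h\ge h^\star:=\frac{\bar v}{\bar a}\,\Lambda\!\left(\frac{(v_r-v_m)(v_r+2v_m)^2}{\bar v^3}\right).
\end{equation}
For weak completion, the condition is $h\ge h^\star-(r-d_s)/\bar v$. The threshold satisfies~\eqref{eq:cubic}. For fixed $v_r$ it is largest at $v_m=v_r/2$, and this largest value is $\bar v/(4\bar a)$ when $v_r=\bar v$.
\end{corollary}
\begin{proof}
All quantities are evaluated at $t=0$. Here $w\ge0$, so $\mathcal W$ is given by $\ell\ge0$ and $B\ge0$, and $\ell\ge0$ already implies $\tilde p_{1,0}\ge d_s$. The sum $\ell+B$ does not depend on the gap. A feasible gap therefore exists exactly when $\ell+B\ge0$. With $K=w(v_r+2v_m)^2$, we claim that, for any $\gamma>0$,
\begin{equation}\label{eq:equiv}
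\ell+B\ge0\iff K\le\kappa^2\iff\Lambda(K)\le\gamma .
\end{equation}
All three statements hold if $w=0$, so let $w>0$. Note that $\sqrt K=\sqrt w\,(3v_r-2w)\le\varphi(w)\le\sqrt2$. If $\mu'(w)=0$, then $\varphi(w)\le\kappa$, and $\ell+B\ge0$ by Lemma~\ref{lem:B}(i)--(ii), so the first two statements both hold. If $\mu'(w)>0$, Lemma~\ref{lem:B}(ii) gives
\[
\ell+B=2w\theta=\tfrac23\sqrt w\,\big(\kappa-\sqrt K\big).
\]
This proves the first equivalence.

Let $z\in[0,\frac12]$ solve $\varphi(z)^2=K$. Then $K\le\kappa^2$ is equivalent to $z\le\underline w$, and hence to $z(1-z)\le\gamma$. With $c=1-z$ we have $K=1+3c-4c^3=1-\cos(3\arccos c)$. Thus $z(1-z)=\Lambda(K)$, which proves~\eqref{eq:equiv} and both headway conditions.

For $K>0$,
\[
\frac{K}{\Lambda(K)}=\frac{(3-2z)^2}{1-z}=8+\frac{(1-2z)^2}{1-z}\in[8,9],
\]
which gives~\eqref{eq:cubic}. Finally, $\Lambda$ is increasing with $\Lambda(2)=\frac14$, and $K=v_r^3+3v_r^2v_m-4v_m^3$ attains its maximum $2v_r^3$ at $v_m=v_r/2$.
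\end{proof}

\begin{remark}[Relation to~\cite{BKVM}]\label{rem:source}
The safe set in~\cite[Thm.~4.2]{BKVM} includes the velocity limits in its definition, but the invariance proof there checks only the distance condition. The limits cannot be added by redesigning the controller: for $h<h^\star-(r-d_s)/\bar v$, every causal law fails from every gap. Furthermore, the admission criterion of~\cite{BKVM} reads $\tilde p_{1,0}\ge r+hv_r+(v_r^2-v_m^2)/(2\bar a)$. For a platoon at the speed limit this means $\ell\ge\gamma$, and~\eqref{eq:sum} then gives $m\le-v_m(1-v_m)$. For such a platoon and $0<v_m<1$, every gap accepted by that criterion lies outside $\mathcal W$, whatever the headway.
\end{remark}

The next result shows that the term $\mu$ is exactly the cost of causality for slower merges.

\begin{proposition}[Preview]\label{prop:preview}
Let $v_m\le v_r$, and allow laws that are not causal. Then the merge can be completed if and only if $\ell(0)\ge0$ and $m(0)\ge0$, with $d=r$. Such a gap exists if and only if
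\[
h\ge\frac{(v_r-v_m)(v_r+v_m-\bar v)}{\bar a\bar v}.
\]
\end{proposition}
\begin{proof}
At $t=0$, the proof of Lemma~\ref{lem:margins} does not use causality, which gives necessity. Conversely, for $\tau\in[v_r,2]$ consider the admissible motion
\[
v_1(t)=\max\big\{v_0(t),\ \min(v_r+t,\,1,\,\tau-t)\big\},\quad t\in[0,2].
\]
Along it, $g$ is nonincreasing, $w(2)=0$, and $g(2)$ is continuous in $\tau$. For $\tau=v_r$, the bound $v_0(t)\ge(v_m-t)_+$ gives $g(2)\ge\ell(0)\ge0$. For $\tau=2$, the bound $v_0(t)\le\min(v_m+t,1)$ gives $g(2)\le g(1)\le\gamma-m(0)\le\gamma$. Hence some $\tau$ yields $g(2)\in[0,\gamma]$. This motion is safe and its state at time $2$ lies in $\mathcal W$, so the three-stage law can take over. The other followers use~\eqref{eq:cth} throughout. The headway condition is $\ell+m\ge0$, by~\eqref{eq:sum}.
\end{proof}

The proof of the headway bound uses a leader that settles exactly at $\bar v$. Behind a leader that settles lower, the follower can catch up, but it has to drive faster than the leader to do so. The same argument bounds this overshoot, independently of $\bar v$.

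\begin{corollary}[Forced overshoot]\label{cor:overshoot}
Let $v_m<v_r$, and let a causal law satisfy 1) and 2) of Definition~\ref{def:complete} for every admissible leader motion. Suppose that $e_1\to0$ and $\tilde v_1\to0$ when the leader accelerates fully to $v_r$ and stays there. Then, in that maneuver and for any initial gap,
\[
\int_0^\infty(v_1-v_r)_+\,\mathrm dt\ge\frac{v_r^2}{\bar a}\Lambda(K_r)-hv_r-(r-d_s),
\]
where $K_r=(v_r-v_m)(v_r+2v_m)^2/v_r^3$.
\end{corollary}
\begin{proof}
Choose units with $\bar a=v_r=1$, take $d=d_s$, and assume that the integral $I$ is finite. By Lemma~\ref{lem:margins}, $\ell\ge0$. Replace $\Sigma_1$ by a vehicle with the same initial state and with velocity $\min(v_1,1)$. This motion is admissible for the speed limit $1$. Its gap is no smaller and its speed is no larger, so it also has $\ell\ge0$.

For the new vehicle, $g$ tends to $\gamma'=h+r-d_s+I$. Define $m$ and $B$ with $\gamma'$ in place of $\gamma$. Then $m$ is nonincreasing by~\eqref{eq:mdot} and tends to zero, so $m\ge0$. Lemma~\ref{lem:throttle} gives $B(0)\ge0$, and~\eqref{eq:equiv} gives $\gamma'\ge\Lambda(K_r)$.
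\end{proof}

\section{Merging in Convoys}\label{sec:convoy}

This section addresses item 3) of Problem~\ref{pb}. Let $1\le M\le N$. The vehicles $\Sigma_0,\dots,\Sigma_{M-1}$ enter in standard CACC configuration at speed $v_m$. Behind them, $\Sigma_M,\dots,\Sigma_N$ cruise in standard CACC configuration at speed $v_r$. Only $\Sigma_0$ is uncoordinated, and Definition~\ref{def:complete} is unchanged.

\begin{theorem}\label{thm:convoy}
Let $v_r=\bar v$. There is an initial gap $\tilde p_M(0)$ from which a causal law completes the merge if and only if $Mh\ge h^\star$. In particular, the smallest convoy size that works for every merging speed is $\lceil\bar v/(4\bar ah)\rceil$.
\end{theorem}
\begin{proof}
Put $H=Mh$. Regard $(\Sigma_0,\Sigma_M)$ as a single pair with parameters $(Mr,H,Md_s)$, so that $g=p_0-p_M-Mr$, $w=v_M-v_0$ and $\gamma=H$. Summing safety and recovery over the first $M$ links shows that a law completing the convoy merge completes the merge of this pair. Corollary~\ref{cor:headway} gives $H\ge h^\star$. We prove the converse in four steps.

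\emph{Step 1 (the gap).} We choose a gap in $\mathcal W$ with
\begin{equation}\label{eq:room}
g(0)-\tfrac12(1-v_m)^2\ge Hv_m .
\end{equation}
If $H\le1-v_m$, take $\ell(0)=0$, the lower end of the nonempty window. The left side of~\eqref{eq:room} is then $v_m(1-v_m)\ge Hv_m$. If $H>1-v_m$, take $m(0)=0$, so that the left side equals $H$. In this case $\ell(0)=H-v_m(1-v_m)\ge0$. Also $\mu(w(0))=0$, since either $H\ge\frac14$ or $w(0)<H\le\underline w$.

Let $\Sigma_M$ run the three-stage law against $\Sigma_0$, and let the vehicles behind it use~\eqref{eq:cth}. By Theorem~\ref{thm:window}, $g\ge0$ at all times, and $g=Hv_M$ after a finite time $T$.

\emph{Step 2 (reduction).} Call a function $y$ an \emph{admissible lag} if $v_0-\dot y$ is the velocity of an admissible motion. Admissible lags form a convex set that contains $0$ and $g$. It suffices to construct, causally, an admissible lag with
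\[
y(0)=Hv_m,\qquad \dot y(0)=0,\qquad 0\le y\le g,
\]
such that $y-Hv_0\to0$ and $\dot y\to0$ when the leader settles. Indeed, set $p_j=p_0-jr-jy/M$ for $1\le j<M$. These motions are admissible and have the correct initial states. The gaps within the convoy equal $r+y/M$, and $\tilde p_M=r+g-(M-1)y/M$. All of them are at least $r$, and recovery holds on each link.

\emph{Step 3 (initial acceleration).} Start with $v_0-\dot y=v_m+t$, and write $\omega=-\dot y$. Let $t_*\le1-v_m$ be the first time at which $v_m+t=v_M(t)$. On $[0,t_*]$ we have $0\le\omega\le w$. Since $v_M\le1$, inequality~\eqref{eq:room} gives
\[
g-y\ge g(0)-Hv_m-\tfrac12(1-v_m)^2\ge0
\]
on the same interval. The function $\Delta=yw-g\omega$ satisfies $\Delta(0)\ge0\ge\Delta(t_*)$. Let $t_2\le t_*$ be its first zero. Before $t_2$ we have $yw>g\omega\ge0$, so $y\ge0$ on $[0,t_2]$. At $t_2$ the vectors $(y,\omega)$ and $(g,w)$ are linearly dependent, with $0\le y\le g$ and $0\le\omega\le w$. Hence $(y,\omega)=\alpha(g,w)$ at $t_2$ for some $\alpha\in[0,1]$.

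\emph{Step 4 (interpolation).} For $t\ge t_2$, put
\[
y=\alpha g+(1-\alpha)\zeta .
\]
Here $\zeta=0$ up to $T'=\max(T,t_2)$. After $T'$, it is the value of $g$ for a fictitious follower of $\Sigma_0$ that starts with $\zeta=\dot\zeta=0$ and runs the three-stage law with parameters $(Mr,H)$. By Step 3, $y$ and $\dot y$ are continuous at $t_2$.

The fictitious follower starts in $\mathcal W$, in the unreflected Stage 2. By Theorem~\ref{thm:window}, $\zeta$ is an admissible lag and $\zeta\ge0$. By Lemma~\ref{lem:stage2}, its spacing error is never positive. For $t\ge T'$ this gives
\[
H\dot\zeta\le Hv_0-\zeta,\qquad\text{while}\qquad H\dot g=Hv_0-g .
\]
Since $\zeta(T')=0\le g(T')$, comparison yields $\zeta\le g$. Thus $y$ is an admissible lag with $0\le y\le g$. When the leader settles, both $g$ and $\zeta$ tend to $Hv_0$ with vanishing derivatives, and so does $y$. Every switching time is determined by the past, so the law is causal.

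The last claim follows because the maximum of $h^\star$ over $v_m$ is $\bar v/(4\bar a)$.
\end{proof}

\section{Numerical Example}\label{sec:ex}

The values below are evaluations of the closed-form results. We first take the parameters of~\cite{BKVM}: $\bar a=4$~m/s$^2$, $\bar v=10$~m/s, $h=0.7$~s, $r=1$~m, $d_s=0.5$~m, $v_r=7$~m/s and $v_m=3.5$~m/s. With $d=r$ we get $\gamma=0.28$, so $\mu\equiv0$. The merge can be completed exactly for gaps between $5.59$~m and $12.16$~m, and CTH spacing is restored within $12$~s. The criterion of~\cite{BKVM} asks for at least $10.49$~m and has no upper end.

Now raise the speed limit to $\bar v=20$~m/s. Table~\ref{tab:h} compares the thresholds of Corollary~\ref{cor:headway} and Proposition~\ref{prop:preview}.

\begin{table}[h]
\centering
\caption{Headway thresholds for $\bar v=20$~m/s and $\bar a=4$~m/s$^2$}
\label{tab:h}
\begin{tabular}{cccc}
\hline
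$v_r$ [m/s] & $v_m$ [m/s] & causal [s] & with preview [s]\\
\hline
20 & 10 & 1.250 & 1.250\\
20 & 0 & 0.580 & 0\\
18 & 6 & 0.799 & 0.600\\
15 & 5 & 0.448 & 0\\
\hline
\end{tabular}
\end{table}

In the third row, with $h=0.7$~s, every gap between $37$~m and $39$~m passes both the braking test $\ell\ge0$ and the acceleration test $m\ge0$. The term $\mu$ lowers the upper end by $5.57$~m, so the window is empty and no causal law completes the merge.

In the first row, with the same headway, a single vehicle cannot complete a merge but a convoy of two can. If instead the speed limit is raised, any safe causal law that recovers from a single merge must gain at least $10.5$~m by driving above the cruising speed in the maneuver of Corollary~\ref{cor:overshoot}.

\section{Concluding Remarks}\label{sec:conc}

We determined all cut-ins from which a platoon of identical double integrators can be kept safe and returned to CTH spacing within common acceleration and velocity limits. The answer yields a minimum headway that persists without lag or delay and that is, up to a factor of $9/8$, a cubic polynomial in the two speeds. An explicit law attains the bound, and for platoons at the speed limit, convoys reduce it in exact proportion to their size. The lower bounds remain valid for followers with slower dynamics, whereas the matching laws rely on exact measurements and instantaneous actuation. The exact window under delay, and the convoy threshold for $v_r<\bar v$, remain open.

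\begin{thebibliography}{13}

\bibitem{PWN}
J.~Ploeg, N.~van~de Wouw, and H.~Nijmeijer, ``$\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~22, no.~2, pp. 786--793, 2014.

\bibitem{DKP}
S.~Darbha, S.~Konduri, and P.~R. Pagilla, ``Benefits of V2V communication for autonomous and connected vehicles,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~20, no.~5, pp. 1954--1963, 2019.

\bibitem{SBS}
S.~Sklar, J.~Bevans, and G.~Stein, ``Safe-approach vehicle-follower control,'' \emph{IEEE Trans. Veh. Technol.}, vol.~28, no.~1, pp. 56--62, 1979.

\bibitem{LGS}
J.~Lygeros, D.~N. Godbole, and S.~Sastry, ``Verified hybrid controllers for automated vehicles,'' \emph{IEEE Trans. Autom. Control}, vol.~43, no.~4, pp. 522--539, 1998.

\bibitem{LAH}
P.~Li, L.~Alvarez, and R.~Horowitz, ``AHS safe control laws for platoon leaders,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~5, no.~6, pp. 614--628, 1997.

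\bibitem{TC}
P.~Tallapragada and J.~Cort\'es, ``Distributed control of vehicle strings under finite-time and safety specifications,'' arXiv:1701.03580, 2017.

\bibitem{TSB}
D.~Theodosis, A.~Samii, and N.~Bekiaris-Liberis, ``A nonlinear CTH-based adaptive cruise controller with safety and string stability guarantees,'' arXiv:2607.24228, 2026.

\bibitem{TBB}
P.~S. Trakas, C.~P. Bechlioulis, and T.~Berger, ``Safe platooning under input constraints with link-wise velocity string stability,'' arXiv:2610.39964, 2026.

\bibitem{GAP}
D.~Gadginmath, A.~Allibhoy, and F.~Pasqualetti, ``Constricting tubes for prescribed-time safe control,'' arXiv:2603.17003, 2026.

\bibitem{SGGKZ}
H.~Shi, T.~Gao, L.~Gao, M.~Kuang, and J.~Zhu, ``Minimum-displacement safe admission to open formations under fixed deadlines,'' arXiv:2612.48141.

\bibitem{LD}
J.~A. Laval and C.~F. Daganzo, ``Lane-changing in traffic streams,'' \emph{Transp. Res. Part B}, vol.~40, no.~3, pp. 251--264, 2006.

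\bibitem{Lou}
Y.~Lou, ``How small can headways be in platoons of connected autonomous vehicles?'' extended abstract, ISTDM, 2021.

\bibitem{BKVM}
G.~Barkai, J.~Kreiss, V.~S. Varma, and I.-C. Mor\u{a}rescu, ``Transient-safe platooning via dynamic headway,'' arXiv:2606.16374, 2026.

\end{thebibliography}
\end{document}
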